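\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{coro}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{defn}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{algo}[theorem]{Algorithm}
\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\RR}{\mathbb R}
\newcommand{\ZZ}{\mathbb Z}
\newcommand{\cC}{\mathcal C}
\newcommand{\cE}{\mathcal E}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\cond}{cond}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\osc}{osc}
\DeclareMathOperator{\avg}{avg}

\title{An area law for the stochastic dimension of subdomain Schur complements}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Stochastic BDDC algorithms replace subdomain matrices by functions of a few random variables, usually the leading local Karhunen--Lo\`eve (KL) variables. We determine how many Gaussian variables a subdomain Schur complement requires, for linear elements on quasi-uniform meshes of a cube in dimension $n\ge2$ and a stationary lognormal coefficient of any fixed variance. For a Gaussian or Mat\'ern covariance, a large side length $H$, and meshes that resolve the correlation length, spectral equivalence with high probability requires order $H^{n-1}$ variables. This many suffice up to a power of $\log H$, whereas the local KL expansion needs at least order $H^n$. For Mat\'ern smoothness $s$, a fixed subdomain, and sufficiently fine meshes, the optimal number for relative accuracy $\eps$ has the exact order $(\eps^{-1}\sqrt{\log(1/\eps)})^{(n-1)/s}$. The KL expansion needs at least the power $n/(n-1)$ of this order. The upper bounds are attained by keeping the wavelet variables near the interface and taking all others from a single offline sample. The resulting BDDC preconditioner is positive definite for every sample.
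\end{abstract}

\section{Introduction}

Sampling methods for elliptic equations with random coefficients solve one linear system per sample, and rebuilding a domain decomposition preconditioner each time is expensive. An established remedy is to parametrize the coefficient on each subdomain by its leading local Karhunen--Lo\`eve (KL) variables and to construct, offline, polynomial chaos (PC) approximations of the subdomain matrices \cite{CJGX,Con,Reis}. Tu and Zhang \cite{TZ} apply this to the balancing domain decomposition by constraints (BDDC) preconditioner \cite{Doh}. For a fixed mesh, and under a sample-independent bound on the averaging operator, they obtain a condition number estimate whose probability tends to one as the number of KL terms and the PC degree grow. Other offline strategies quantize the KL variables \cite{Ven}, adapt the variables to the solution in each subdomain \cite{TST}, or treat media with rare defects \cite{KMV}.

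A PC expansion of degree $d$ in $m$ variables has $\binom{m+d}{d}$ terms, so the feasibility of this approach depends above all on $m$. We ask how small $m$ can be, and whether the KL variables are the right ones. The KL expansion is optimal for approximating the logarithm of the coefficient in mean square. A preconditioner needs something else: a relative approximation of the Schur complement, valid for all interface vectors at once.

We prove that the necessary number of variables is governed by the boundary of the subdomain, while the number of KL terms is governed by its volume. The setting is linear elements on quasi-uniform meshes of a cube of side $H$ in $\RR^n$, $n\ge2$, with a fixed stationary covariance. Put $L_\eps=(\eps^{-1}\sqrt{\log(1/\eps)})^{1/s}$. The table gives the number of variables needed for relative accuracy $\eps$ with a fixed probability, say $0.9$.

\begin{center}
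\begin{tabular}{|l|c|c|}\hline
regime & best Gaussian variables & local KL\\ \hline
Gaussian or Mat\'ern covariance, & between $cH^{n-1}$ & at least\\
$\eps$ fixed, $H\to\infty$, mesh size $h\le h_0$ & and $CH^{n-1}(\log H)^C$ & $cH^n$\\ \hline
Mat\'ern smoothness $s>0$, $H$ fixed, & between $cL_\eps^{n-1}$ & at least\\
$\eps\to0$, sufficiently fine meshes & and $CL_\eps^{n-1}$ & $cL_\eps^{n}$\\ \hline
\end{tabular}
\end{center}

The upper bounds are Theorems \ref{thm:area} and \ref{thm:rate}, and the lower bounds are Theorems \ref{thm:lowH} and \ref{thm:loweps}. In two dimensions the KL expansion thus needs at least the square of the optimal number of variables, up to logarithms in the first regime. The lower bounds hold for arbitrary measurable functions of the variables, so no increase of the PC degree can overcome them. The first upper bound is uniform in the mesh size and needs no assumption on the averaging operator. It transfers to BDDC with any scaling and any primal constraints, including adaptive ones, at a cost per subdomain that is polylogarithmic in the number of subdomains (Corollary \ref{cor:bddc}).

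We use the wavelet representation of Gaussian fields, as in \cite{BCM}. The variables near the interface are kept. The others are replaced by an independent sample, drawn once offline. The true and the modified field can then be joined by a path along which the law of the field does not change. The relative derivative of the Schur complement along this path is a Gaussian matrix series. Its variance is small because a discrete harmonic function cannot concentrate its energy far from the boundary.

Several ingredients are borrowed. The path is the Gaussian rotation of Maurey and Pisier \cite{Pis}. Controlling the spectral error of a Schur complement through local energy fractions is familiar from graph sparsification \cite{LS}. That a Dirichlet-to-Neumann map determines the boundary coefficient well and the interior coefficient poorly is a theme of the Calder\'on problem \cite{KV,KRS}, and refinement toward the boundary underlies boundary concentrated finite elements \cite{KM}. The closest probabilistic results that we know come from stochastic homogenization. Lu and Otto \cite{LO} determine how well the solution for a given source can be predicted from partial knowledge of a uniformly elliptic medium. Clozeau, Gloria, and Qi \cite{CGQ} prove large-scale regularity for the continuous lognormal problem, above a random radius with tail $\exp(-c\log^2r)$. Our polylogarithmic bound needs a finite element estimate with an exponential tail, which is Lemma \ref{lem:large}.

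Section 2 specifies the equation and its discretization, and Section 3 recalls the Schur complements and BDDC. The new parametrization is defined in Section 4 and analyzed in Section 5. Section 6 contains the lower bounds.

\section{The lognormal problem and its finite element discretization}

On a box $\Omega\subset\RR^n$, $n\ge2$, consider
\[
-\nabla\cdot(\kappa\nabla u)=f\ \text{ in }\Omega,\qquad u=0\ \text{ on }\partial\Omega,\qquad \kappa=e^a.
\]
Here $a$ is a centered stationary Gaussian field on $\RR^n$ with covariance $\cC(x-y)$ and variance $\sigma^2>0$. The covariance is either Gaussian, as in \cite{TZ}, or Mat\'ern with smoothness $s>0$:
\[
\cC(x)=\sigma^2e^{-|x|^2/l}\qquad\text{or}\qquad
\widehat\cC(\omega)=\mathrm{const}\cdot(l^{-2}+|\omega|^2)^{-s-n/2}.
\]
In the Gaussian case we put $s=1$. In both cases $\cC$ is positive and decays at least exponentially, and $\widehat\cC$ is smooth, positive, and maximal only at the origin. The field is not truncated.

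The box is a Cartesian array of $N$ cubes $\Omega^{(i)}$ of side $H\ge1$. Any fixed subdomain can be scaled to $H=1$, while $H\to\infty$ describes subdomains containing many correlation lengths. We use continuous piecewise linear elements, with exact integration, on a shape-regular quasi-uniform simplicial mesh that respects the subdomains. The largest element diameter is $h\le1$.

The positive constants $C,c$ depend only on $n$, the covariance, and the regularity constants of the mesh. The constants $C_H,c_H$ may also depend on $H$. A mesh is \emph{sufficiently fine} if $h$ is below a deterministic threshold, which may depend on $H$ and on the requested accuracy. For a random variable $X$ we write $[X]_q=(\E|X|^q)^{1/q}$.

\section{Subdomain Schur complements and the BDDC preconditioner}

Let $D$ be one of the open cubes, let $d(x)=\dist(x,\partial D)$, and let $\|a\|_\infty=\sup_D|a|$. Let $W_h$ be the finite element space on $D$ without boundary conditions, and put
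\[
\cE(u;U)=\int_{U\cap D}\kappa|\nabla u|^2,\qquad \cE(u)=\cE(u;D).
\]
We call $u\in W_h$ \emph{harmonic} if $\int_D\kappa\nabla u\cdot\nabla v=0$ for all $v\in W_h$ vanishing on $\partial D$. The Schur complement $S=S(a)$ is given by $g^TSg=\cE(u)$, where $u$ is harmonic with boundary values $g$. Its kernel consists of the constants. If $S'$ is symmetric positive semidefinite with the same kernel, define
\[
\delta(S,S')=\max_{g\ \mathrm{nonconstant}}\Big|\log\frac{g^TSg}{g^TS'g}\Big|.
\]
Let $\cond(S,S')$ be the ratio of the largest to the smallest value of this quotient. Then $\delta$ is a metric and, since harmonic functions minimize the energy,
\begin{equation}\label{eq:triv}
\cond(S,S')\le e^{2\delta(S,S')},\qquad \delta(S(a),S(a'))\le\|a-a'\|_\infty .
\end{equation}
For a subdomain touching $\partial\Omega$ one passes to principal submatrices, which preserves spectral inequalities.

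The local matrices $S^{(i)}$ are assembled into the interface matrix $S_\Gamma$. Assembling only in the primal variables gives $\widetilde S_\Gamma$. As usual, the primal constraints are required to make $\widetilde S_\Gamma$ nonsingular. The BDDC preconditioner is
\[
M^{-1}=\widetilde R_{sc}^T\widetilde S_\Gamma^{-1}\widetilde R_{sc},
\]
where $\widetilde R_{sc}$ is the injection into the partially assembled space, scaled by a partition of unity.

\begin{lemma}\label{lem:bddc}
Suppose that $\delta(S^{(i)},\widehat S^{(i)})\le\eps$ for all $i$. Build $\widehat S_\Gamma$ and $\widehat M$ from the $\widehat S^{(i)}$, using the same constraints and scaling for $M$ and $\widehat M$. Then
\begin{equation}\label{eq:bddc}
\cond(\widehat M^{-1}S_\Gamma)\le e^{2\eps}\min\{\cond(M^{-1}S_\Gamma),\ \cond(\widehat M^{-1}\widehat S_\Gamma)\}.
\end{equation}
\end{lemma}

\begin{proof}
Spectral equivalence with constants $e^{\pm\eps}$ is preserved by sums, congruences, and inversion. It therefore holds for the pairs $(S_\Gamma,\widehat S_\Gamma)$ and $(M,\widehat M)$.
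\end{proof}

\section{A stochastic BDDC algorithm with interface variables}

\subsection{Local KL variables and general surrogates}

Let $\lambda_1\ge\lambda_2\ge\cdots$ be the eigenvalues of the covariance operator on $L^2(D)$, with orthonormal eigenfunctions $a_k$. The local KL variables are $\lambda_k^{-1/2}\int_Da\,a_k$. By \emph{Gaussian variables} we mean centered variables that are jointly Gaussian with $a$, for instance linear functionals of $a$.

\begin{defn}
A \emph{surrogate of type $(M_{KL},m)$} is a symmetric positive semidefinite matrix, with the constants as its kernel, that is a measurable function of the first $M_{KL}$ local KL variables and of $m$ further Gaussian variables. It may also depend on offline data independent of $a$ and of these variables.
\end{defn}

\subsection{Wavelet variables near the interface}

Let $\{\psi_\nu\}$ be the tensor product Meyer basis of $L^2(\RR^n)$, with the scaling functions included in level $0$. Each index has a level $|\nu|=j\ge0$ and a center $x_\nu\in2^{-j}\ZZ^n$. At most $2^n$ indices share both. Define $\widehat\varphi_\nu=\widehat\cC^{1/2}\widehat\psi_\nu$, cf.\ \cite{BCM}. By Parseval's identity, $\sum_\nu\varphi_\nu(x)\varphi_\nu(y)=\cC(x-y)$. We may thus write
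\[
a=\sum_\nu\xi_\nu\varphi_\nu,\qquad \xi_\nu\ \text{independent }N(0,1).
\]
For every multi-index $\beta$, every $k$, and $|\nu|=j$,
\begin{equation}\label{eq:wav}
|\partial^\beta\varphi_\nu(x)|\le C_{\beta,k}\,2^{j(|\beta|-s)}(1+2^j|x-x_\nu|)^{-k},
\qquad \sum_{|\nu|=j}|\varphi_\nu(x)|\le C2^{-js}.
\end{equation}
Indeed, the Fourier transforms of the mother wavelets are smooth and supported in a fixed annulus. On that annulus $\widehat\cC^{1/2}(2^j\,\cdot)$ and all its derivatives are $O(2^{-j(s+n/2)})$, so integration by parts gives the first bound. The scaling function is treated in the same way, and the second bound follows by summation. For $j\ge1$ all moments of $\varphi_\nu$ vanish.

Define the depth of an index of level $j$ by
\[
\rho_\nu=2^jd(x_\nu)\ \text{ if }x_\nu\in D,\qquad \rho_\nu=(2^jd(x_\nu))^n\ \text{ otherwise}.
\]
Given an integer $J\ge0$ and numbers $R_0,\dots,R_J\ge1$, we keep the indices
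\[
\Lambda=\{\nu:\ |\nu|\le J,\ \rho_\nu\le R_{|\nu|}\}.
\]
Counting lattice points on both sides of $\partial D$ gives
\begin{equation}\label{eq:count}
\#\Lambda\le CH^{n-1}\sum_{j\le J}2^{j(n-1)}R_j.
\end{equation}
Let $\xi^\circ$ be an independent copy of $\xi$, and put
\begin{equation}\label{eq:ahat}
\widehat a=\sum_{\nu\in\Lambda}\xi_\nu\varphi_\nu+\sum_{\nu\notin\Lambda}\xi^\circ_\nu\varphi_\nu,
\qquad \widehat S=S(\widehat a).
\end{equation}
This is a surrogate of type $(0,\#\Lambda)$.

\begin{algo}\label{alg}
\emph{Offline:} choose $\Lambda$ for each subdomain, draw $\xi^\circ$ once, and store the second sum in \eqref{eq:ahat}. \emph{Online:} for each sample, read the variables $\xi_\nu$ with $\nu\in\Lambda$, build $\widehat M$ from the matrices $\widehat S^{(i)}$, and use it to precondition $S_\Gamma$.
\end{algo}

Since $e^{\widehat a}>0$, the preconditioner $\widehat M$ is positive definite for every sample. Probabilities below refer to the pair $(\xi,\xi^\circ)$. If the failure probability is $\eta$, Markov's inequality shows that the online failure probability is at most $\sqrt\eta$, except for a set of offline samples of probability at most $\sqrt\eta$.

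\begin{remark}
The kept variables are independent standard normals, so they can replace the KL variables in a PC expansion. If only $a|_D$ is available, write $\xi_\Lambda=\E(\xi_\Lambda\mid a|_D)+Z$. The vector $Z$ is independent of $a|_D$ and can be drawn offline. This leaves the law of $(S,\widehat S)$ unchanged and uses only $\#\Lambda$ linear functionals of $a|_D$.
\end{remark}

\section{Analysis of the interface parametrization}

Let $P=P_a$ be the orthogonal projection of $L^2(D)^n$ onto
\[
\{\kappa^{1/2}\nabla u:\ u\text{ harmonic}\}.
\]
Bounded functions act on $L^2(D)^n$ by multiplication, and $\|\cdot\|$ denotes the $L^2$ norm or the operator norm. The definitions of harmonic functions and of $P$ also make sense for $W_0=H^1(D)$. We refer to this as the case $h=0$. Lemmas \ref{lem:cacc}--\ref{lem:small} hold for $0\le h\le1$.

\begin{lemma}\label{lem:field}
Let $g_\nu$ be independent standard normals and $G_j=\sup_{|\nu|=j}|g_\nu|/(1+2^j\dist(x_\nu,D))$. For $q\ge1$, noninteger $t\in(0,s)$, and $A>0$,
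\[
[G_j]_q\le C\sqrt{q+j+\log H},\qquad
\big[\|a\|_{C^t(\overline D)}\big]_q\le C_t\sqrt{q+\log H},\qquad
\E e^{A\|a\|_\infty}\le C_AH^n.
\]
\end{lemma}

\begin{proof}
For $p\ge n+1$, replacing the supremum by a sum gives $\E G_j^p\le C(2^jH)^np^{p/2}$. Take $p=q+j+\log H+n+1$. With $g=\xi$, the level $j$ part of $a$ has $C^t$ norm at most $C_t2^{j(t-s)}G_j$ by \eqref{eq:wav}. This gives the second bound. It follows that the supremum of $|a|$ over a unit cube has Gaussian tails. Covering $D$ by unit cubes gives the third bound.
\end{proof}

\begin{lemma}\label{lem:cacc}
Let $u$ be harmonic, $\bar u$ a constant, and $0\le\zeta\le1$ a Lipschitz function such that $\zeta(u-\bar u)=0$ on $\partial D$. Let $U$ be the union of the elements on which $\zeta$ is not constant, and let $\kappa^+$ be the elementwise maximum of $\kappa$. Then
\[
\int_D\zeta\kappa|\nabla u|^2\le C\,\mathrm{Lip}(\zeta)\,\cE(u;U)^{1/2}\Big(\int_U\kappa^+|u-\bar u|^2\Big)^{1/2}.
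\]
For $h=0$ take $U=\{\nabla\zeta\ne0\}$ and $\kappa^+=\kappa$.
\end{lemma}

\begin{proof}
Put $v=u-\bar u$ and test with the nodal interpolant $I_h(\zeta v)$. At a point $y$ of an element $K$,
\[
\nabla I_h(\zeta v)(y)-\zeta(y)\nabla u(y)=\nabla I_h\big((\zeta-\zeta(y))v\big)(y).
\]
The right side vanishes outside $U$ and is bounded by $C\,\mathrm{Lip}(\zeta)\max_K|v|$. Use $|K|\max_K|v|^2\le C\int_Kv^2$ and the Cauchy--Schwarz inequality. For $h=0$ test with $\zeta v$.
\end{proof}

The next lemma removes the number of unknowns from the matrix concentration estimate. Its argument is that of \cite{BH}.

\begin{lemma}\label{lem:trace}
Let $0<\tau\le1$ and let $\chi$ be the indicator function of $\{x\in D:d(x)>\tau\}$. Then
\[
\tr(P\chi P)^{n+1}\le C\big(He^{\|a\|_\infty}/\tau\big)^n .
\]
\end{lemma}

\begin{proof}
Put $A=He^{\|a\|_\infty}/\tau\ge1$ and divide $D$ into $k^n$ equal cubes. Suppose that a harmonic $u$ has mean zero on each of them. Poincar\'e's inequality and Lemma \ref{lem:cacc} with $\zeta=\min(1,d/\tau)$ give $\int\chi\kappa|\nabla u|^2\le CAk^{-1}\cE(u)$. These functions form a subspace of codimension at most $k^n$. By the min-max principle, the $i$th eigenvalue of $P\chi P$ is at most $\min(1,CAi^{-1/n})$. Sum the powers $n+1$ of these bounds.
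\end{proof}

\begin{lemma}\label{lem:large}
There are a constant $\alpha\in(0,1]$, independent of $H$ and $h$, and a random variable $r_*=r_*(a)\ge1$ with $[r_*]_q\le C(q+\log H)$ for all $q\ge1$, such that
\[
\cE(u;B_r(x))\le C\Big(\frac{r+r_*}{d(x)}\Big)^\alpha\cE(u)
\]
for all harmonic $u$, all $x\in D$, and all $r>0$.
\end{lemma}

\begin{proof}
We use hole filling on thin shells, in the spirit of the estimates on spheres in \cite{BS}. An extreme value of $\kappa$ at one place then affects only a few shells.

\emph{One shell.} Fix a center $z\in\ZZ^n\cap D$. For $r\ge3$ put
\[
A_r=B_{r+3}(z)\setminus B_r(z),\qquad a^*(y)=\sup_{B_1(y)}|a|,\qquad
Z_r=\big(\avg_{A_r}e^{na^*}\big)^{1/n}\ge1.
\]
Assume that $B_{r+3}(z)\subset D$. Polar coordinates identify $A_r$ with the fixed connected manifold $\mathbb S^{n-1}\times(0,3)$. They change normalized volumes by bounded factors and enlarge gradients by at most $Cr$. The Sobolev--Poincar\'e inequality on this manifold provides a constant $\bar u$ with
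\[
\big(\avg_{A_r}|u-\bar u|^{\frac{2n}{n-1}}\big)^{\frac{n-1}n}
\le Cr^2\big(\avg_{A_r}|\nabla u|^{\frac{2n}{n+1}}\big)^{\frac{n+1}n}.
\]
Both $\kappa^+$ and $\kappa^{-1}$ are at most $e^{a^*}$. Applying H\"older's inequality on each side, we find
\[
\int_{A_r}\kappa^+|u-\bar u|^2\le Cr^2Z_r^2\,\cE(u;A_r).
\]
In Lemma \ref{lem:cacc} take $\zeta=1$ on $B_{r+1}$ and $\zeta=0$ outside $B_{r+2}$. This gives $\cE(u;B_r)\le CrZ_r\,\cE(u;A_r)$, and hence
\[
\cE(u;B_{r+3})\ge e^{c/(rZ_r)}\cE(u;B_r).
\]

\emph{One dyadic scale.} Let $R\in\{3,6,12,\dots\}$. Let $F(z,R)$ be the mean of $\log Z_r$ over the $R/3$ radii $r=R,R+3,\dots,2R-3$. If $B_{2R}(z)\subset D$, we multiply the last inequality over these radii and use the inequality of arithmetic and geometric means:
\begin{equation}\label{eq:dy}
\cE(u;B_{2R})\ge\exp\big(ce^{-F(z,R)}\big)\,\cE(u;B_R).
\end{equation}

\emph{Concentration.} Jensen's inequality gives $\E F\le n^{-1}\log\E e^{na^*(0)}=:C_0$. Shifting $\xi$ by $\gamma\in\ell^2$ adds $\phi=\sum\gamma_\nu\varphi_\nu$ to $a$. By \eqref{eq:wav} we have $\phi^2\le C\sum\gamma_\nu^2|\varphi_\nu|$. Summing over the unit lattice cubes $Q$ yields
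\[
\sum_Q\sup_Q\phi^2\le C|\gamma|^2 .
\]
The shift changes $\log Z_r$ by at most $\sup_{A_r+B_1}|\phi|$, and each $Q$ meets a bounded number of these enlarged shells. By the Cauchy--Schwarz inequality, $F$ changes by at most $CR^{-1/2}|\gamma|$.

A function of independent standard normals with $\ell^2$-Lipschitz constant $L$ exceeds its mean by $t$ with probability at most $e^{-t^2/(2L^2)}$ \cite{Bog}. Thus $\PP(F(z,R)>C_0+1)\le e^{-cR}$. Let $r_*$ be the first of the radii $3,6,12,\dots$ from which on $F(z,R)\le C_0+1$ for all $z\in\ZZ^n\cap D$. A union bound gives $\PP(r_*>R)\le CH^ne^{-cR}$, which implies the moment bound.

\emph{Iteration.} For $R\ge r_*$, the factor in \eqref{eq:dy} is at least $2^\alpha$ with a constant $\alpha\in(0,1]$. The lemma is trivial if $d(x)\le C(r+r_*)$. Otherwise let $z$ be a lattice point nearest to $x$, and iterate \eqref{eq:dy} from a radius of order $r+r_*$ to one of order $d(x)$.
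\end{proof}

On small balls, freezing the coefficient gives a better exponent.

\begin{lemma}\label{lem:small}
Let $0<\beta<n$ and $t=\min(s,1)/2$. For a suitable $c_\beta\in(0,1]$ put $r_0=c_\beta(1+\|a\|_{C^t(\overline D)})^{-1/t}$. If $u$ is harmonic, $B_R(x)\subset D$, and $r\le R\le r_0$, then
\[
\cE(u;B_r(x))\le C_\beta(r/R)^\beta\,\cE(u;B_R(x)).
\]
\end{lemma}

\begin{proof}
Let $u'$ be the projection of $u$, in the unweighted Dirichlet form, onto the functions of $W_h$ supported in $\overline B_R$. Put $v=u-u'$. Since $u$ is harmonic,
\[
\|\nabla u'\|^2=\int(1-\kappa/\kappa(x))\nabla u\cdot\nabla u',
\qquad\text{so}\qquad \|\nabla u'\|\le Cc_\beta^t\|\nabla u\|_{L^2(B_R)}.
\]
The function $v$ is discrete harmonic for the Laplacian in $B_R$. Such functions satisfy
\[
\|\nabla v\|_{L^\infty(B_{R/2})}\le CR^{-n/2}\|\nabla v\|_{L^2(B_R)}.
\]
For $R\ge Ch>0$ this is the interior $W^{1,\infty}$ estimate of Schatz and Wahlbin \cite{SW} combined with Poincar\'e's inequality. For $R\le Ch$ it holds because $\nabla v$ is elementwise constant and each element meeting $B_{R/2}$ covers a volume at least $cR^n$ of $B_R$. For $h=0$ it is the mean value property. Hence, for $\theta\le1/2$,
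\[
\|\nabla u\|_{L^2(B_{\theta R})}\le C(\theta^{n/2}+c_\beta^t)\|\nabla u\|_{L^2(B_R)}.
\]
Choose $\theta$ and then $c_\beta$ so that the factor is at most $\theta^{\beta/2}$, and iterate. The weight $\kappa$ varies only by a bounded factor on $B_R$.
\end{proof}

From now on $\chi$ is as in Lemma \ref{lem:trace} with $\tau=2^{-J}$. For $j\le J$ define
\[
T_\nu=P\chi\varphi_\nu P,\qquad
\mathcal I_j=\{\nu:\ |\nu|=j,\ x_\nu\in D,\ \rho_\nu>R_j\},\qquad
V_j=\sum_{\nu\in\mathcal I_j}T_\nu^2.
\]
Factor $|\varphi_\nu|$ into two square roots and use $\|P|\varphi_\nu|^{1/2}\|^2=\|P|\varphi_\nu|P\|$. For $v$ in the range of $P$ this gives
\begin{equation}\label{eq:T}
\|T_\nu v\|^2\le\mu_\nu\int_D\chi|\varphi_\nu||v|^2,\qquad
\mu_\nu:=\|P|\varphi_\nu|P\|\le\sup_D|\varphi_\nu|.
\end{equation}
Thus $\|V_j\|\le C2^{-js}\max_{\mathcal I_j}\mu_\nu$. Estimating $\varphi_\nu$ on dyadic annuli by \eqref{eq:wav}, we obtain
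\begin{equation}\label{eq:V}
\|V_j\|\le C2^{-2js}\max_{\nu\in\mathcal I_j}\sum_{k\ge0}2^{-k(n+1)}
\sup_{u\ \mathrm{harmonic}}\frac{\cE(u;B_{2^{k-j}}(x_\nu))}{\cE(u)}.
\end{equation}
For the continuous problem the vanishing moments give more.

\begin{lemma}\label{lem:mom}
Let $h=0$ and let $t\in(0,s)$ be noninteger. There is $Y=Y(a)\ge1$, independent of $\Lambda$ and with $\E Y\le C_{H,t}$, such that $\|V_j\|\le Y2^{-2js}R_j^{-n-2t}$ for $j\le J$.
\end{lemma}

\begin{proof}
We always have $\|V_j\|\le C2^{-2js}$, and $\mathcal I_0$ is empty if $R_0\ge H$. We may therefore assume $j\ge1$ and $R_j\ge2$. Let $\nu\in\mathcal I_j$ and $d=d(x_\nu)$. Let $B^\nu$ and $B'$ be the balls about $x_\nu$ of radii $d/2$ and $d/4$. Then $\chi=1$ on $B^\nu$.

Let $u,u'$ be harmonic with $\cE(u')=1$, and put $F=\kappa\nabla u\cdot\nabla u'$. Let $F_0$ be the Taylor polynomial of $F$ at $x_\nu$ of degree $\lfloor t\rfloor$. The interior Schauder estimates \cite[Chapters 6 and 8]{GT} bound the scale-invariant $C^t(B')$ norm of $\nabla u$ by a multiple of $d^{-n/2}\|\nabla u\|_{L^2(B^\nu)}$, and likewise for $u'$. They bound both the remainder and the coefficients of $F_0$. Hence
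\[
|\mathbf 1_{B'}F-F_0|(y)\le Y_0\,d^{-n}(|y-x_\nu|/d)^t\,\cE(u;B^\nu)^{1/2}\qquad(y\in\RR^n).
\]
We may take $Y_0=C_{H,t}(1+\|a\|_{C^t})^{C_t}e^{C_t\|a\|_\infty}$. To see this, apply the Schauder estimates on balls of radius $\min(d/4,(1+\|a\|_{C^t})^{-1/\min(t,1)})$, where $a$ minus its central value has bounded rescaled $C^t$ norm. By Lemma \ref{lem:field}, all moments of $Y_0$ are finite.

Now use $\int\varphi_\nu F_0=0$ for the integral over $B'$, and the Cauchy--Schwarz inequality with \eqref{eq:wav} on $D\setminus B'$. Taking the supremum over $u'$ gives
\[
\|T_\nu(\kappa^{1/2}\nabla u)\|^2\le CY_0^22^{-2js}\rho_\nu^{-2n-2t}\cE(u;B^\nu)
+C2^{-js}R_j^{-n-2t}\int_D|\varphi_\nu|\kappa|\nabla u|^2 .
\]
If $y\in B^\nu$, then $\rho_\nu/2\le2^jd(y)\le3\rho_\nu/2$ and $|y-x_\nu|\le d(y)$. For given $y$ there are at most $C(2^jd(y))^n$ such indices in $\mathcal I_j$. The sum of $\rho_\nu^{-2n-2t}$ over them is therefore at most $CR_j^{-n-2t}$. Summation over $\mathcal I_j$ proves the lemma.
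\end{proof}

The following lemma converts variance bounds into spectral equivalence.

\begin{lemma}\label{lem:main}
Let $h>0$. Suppose that
\begin{equation}\label{eq:hyp}
\|V_j\|\le Y2^{-2js}e_j\qquad(0\le j\le J),
\end{equation}
where $Y=Y(a)\ge1$ and the numbers $e_j\ge R_j^{-n-2s}$ are deterministic. Put
\[
\Delta=2^{-Js}+\sum_{j\le J}2^{-js}e_j^{1/2}.
\]
Then, for every even $p\ge J+\log H+2n+2$ and $1\le q\le p$,
\[
[\delta(S,\widehat S)]_q\le C\sqrt p\;[Y]_q^{1/2}\Delta .
\]
If \eqref{eq:hyp} is known only for $h=0$, the conclusion holds with $q=1$ on all sufficiently fine meshes.
\end{lemma}

\begin{proof}
\emph{Rotation.} For $0\le\vartheta\le\pi/2$ let
\[
a_\vartheta=\sum_{\nu\in\Lambda}\xi_\nu\varphi_\nu+\sum_{\nu\notin\Lambda}(\xi_\nu\cos\vartheta+\xi_\nu^\circ\sin\vartheta)\varphi_\nu .
\]
Fix nonconstant boundary values $g$. Let $u$ be their harmonic extension for $a_\vartheta$, and put $v=e^{a_\vartheta/2}\nabla u$. Since $u$ minimizes the energy,
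\[
\Big|\frac{d}{d\vartheta}\log g^TS(a_\vartheta)g\Big|
=\frac{|\langle v,\dot a_\vartheta v\rangle|}{\|v\|^2}\le\|P_{a_\vartheta}\dot a_\vartheta P_{a_\vartheta}\|.
\]
For each $\vartheta$, the pair $(a_\vartheta,\dot a_\vartheta)$ has the law of $(a,b)$, where $b=\sum_{\nu\notin\Lambda}g_\nu\varphi_\nu$ and the $g_\nu$ are independent standard normals, independent of $a$. Integrate, maximize over the boundary values, and use Minkowski's inequality:
\begin{equation}\label{eq:split}
[\delta(S,\widehat S)]_q\le\frac\pi2\big[\|(1-\chi)b\|_\infty\big]_q+\frac\pi2\big[\|P\chi bP\|\big]_q .
\end{equation}

\emph{The boundary term.} Let $x\in D$ with $d(x)\le2^{-J}$, and let $\nu\notin\Lambda$ have level $j\le J$. Then $1+2^j|x-x_\nu|\ge R_j^{1/n}$. Using \eqref{eq:wav} with a large exponent, we get
\[
\|(1-\chi)b\|_\infty\le C\sum_{j\le J}2^{-js}e_j^{1/2}G_j+C\sum_{j>J}2^{-js}G_j.
\]
By Lemma \ref{lem:field}, the first term of \eqref{eq:split} is at most $C\sqrt p\,\Delta$.

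\emph{The interior term.} Given $a$, the operator $P\chi bP=\sum_{\nu\notin\Lambda}g_\nu T_\nu$ is a Gaussian series of self-adjoint operators. For even $p$, the noncommutative Khintchine inequality \cite{LP,Buc} states that
\[
\Big(\E_g\tr\Big(\sum_{\nu\notin\Lambda} g_\nu T_\nu\Big)^p\Big)^{1/p}\le\sqrt p\,(\tr V^{p/2})^{1/p},
\qquad V=\sum_{\nu\notin\Lambda}T_\nu^2 .
\]
From \eqref{eq:T} and \eqref{eq:wav} we have $V\le CP\chi P$. By the same estimates, the levels above $J$ contribute at most $C2^{-2Js}$ to $\|V\|$. The indices outside $\Lambda$ of level $j\le J$ with $x_\nu\notin D$ satisfy $\sup_D|\varphi_\nu|\le C2^{-js}e_j$, so they contribute at most $C2^{-2js}e_j$. Together with \eqref{eq:hyp}, this gives $\|V\|\le v_0:=CY\Delta^2$, where $v_0\ge2^{-2Js}$. Lemma \ref{lem:trace} and the monotonicity of eigenvalues imply
\[
\tr V^{p/2}\le v_0^{p/2-n-1}\tr V^{n+1}\le Cv_0^{p/2}\,2^{2Js(n+1)}\big(2^JHe^{\|a\|_\infty}\big)^n .
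\]
By the choice of $p$,
\[
(\E_g\|P\chi bP\|^p)^{1/p}\le C\sqrt p\,Y^{1/2}\Delta\,e^{n\|a\|_\infty/p}.
\]
Lemma \ref{lem:field} gives $[e^{n\|a\|_\infty/p}]_{2p}\le C$. The Cauchy--Schwarz inequality in $a$ now bounds the second term of \eqref{eq:split} as claimed. This step is also valid for $h=0$.

\emph{Fine meshes.} Write $P^h$ for $P$, and take any sequence of meshes with $h\to0$. We show that, for fixed $a$ and $b$,
\begin{equation}\label{eq:limsup}
\limsup\|P^h\chi bP^h\|\le\|P^0\chi bP^0\|.
\end{equation}
Let $u_h$ be harmonic, with mean zero and energy one, and let it attain the norm on the left. Pass to a subsequence that realizes the upper limit and converges to some $u$, weakly in $H^1$ and strongly in $L^2$. Testing with interpolants of smooth functions shows that $u$ is harmonic for $h=0$. Also $\cE(u)\le1$.

Let $0\le\zeta\in C_c^\infty(D)$ equal one where $\chi=1$. The usual elementwise interpolation estimate gives $\|\nabla(\zeta u_h-I_h(\zeta u_h))\|=O(h)$. Therefore
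\[
\int\zeta\kappa|\nabla u_h|^2=-\int\kappa u_h\nabla u_h\cdot\nabla\zeta+o(1)
\longrightarrow-\int\kappa u\nabla u\cdot\nabla\zeta=\int\zeta\kappa|\nabla u|^2 .
\]
So $\chi\nabla u_h\to\chi\nabla u$ strongly, which proves \eqref{eq:limsup}. The norms in \eqref{eq:limsup} are at most $\|b\|_\infty$, which is integrable. Fatou's lemma now gives the last assertion, with the constant doubled.
\end{proof}

\begin{theorem}\label{thm:area}
Let the covariance be Gaussian or Mat\'ern, let $\eps,\eta\in(0,1/2)$, and put $\ell=\log(H/(\eps\eta))$. There are $J$ and $1\le w\le C(\ell/\eps)^C$, independent of the mesh, such that the choice $R_j=2^jw$ satisfies
\[
\#\Lambda\le CH^{n-1}(\ell/\eps)^C,\qquad
\PP\big(e^{-\eps}S\le\widehat S\le e^\eps S\big)\ge1-\eta
\]
for every mesh with $h\le1$. This remains true if the first sum in \eqref{eq:ahat} is omitted at all points with $d(x)>2w$.
\end{theorem}

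\begin{proof}
For $\nu\in\mathcal I_j$ we have $d(x_\nu)>w$. By \eqref{eq:V} and Lemma \ref{lem:large}, condition \eqref{eq:hyp} holds with $Y=Cr_*^\alpha$ and $e_j=w^{-\alpha}$. Let $p$ be the smallest even integer not less than $J+\ell+2n+2$. Since $[Y]_p\le Cp$, Lemma \ref{lem:main} gives
\begin{equation}\label{eq:fin}
[\delta(S,\widehat S)]_p\le C(J+\ell)\big(w^{-\alpha/2}+2^{-Js}\big).
\end{equation}
We have $(J+\ell)2^{-Js}\le C\ell\,2^{-Js/2}$. Choose $2^J$ to be of order $(C\ell/\eps)^{2/s}$, so that $J\le C\ell$. Then choose $w=(C\ell/\eps)^{2/\alpha}$. With large constants, the right side of \eqref{eq:fin} is at most $\eps/e$. Markov's inequality gives $\PP(\delta>\eps)\le e^{-p}\le\eta$, and \eqref{eq:count} gives $\#\Lambda\le CH^{n-1}2^{nJ}w$.

A point of $D$ with $d(x)>2w$ has distance at least $w$ from every center in $\Lambda$. There the first sum in \eqref{eq:ahat} is at most $Cw^{-1}\sum_j2^{-js}G_j$ in absolute value, with $g=\xi$. By \eqref{eq:triv} and Lemma \ref{lem:field}, omitting it changes only the constant in \eqref{eq:fin}.
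\end{proof}

In the last variant, the coefficient in the core of each subdomain does not depend on the online sample. The unknowns in the core can thus be eliminated offline. A union bound over the subdomains and Lemma \ref{lem:bddc} give the following result.

\begin{coro}\label{cor:bddc}
With at most $CH^{n-1}\big(\eps^{-1}\log(NH/(\eps\eta))\big)^C$ variables per subdomain, Algorithm \ref{alg} has the following property with probability at least $1-\eta$. We have $\cond(\widehat S_\Gamma^{-1}S_\Gamma)\le e^{2\eps}$, and \eqref{eq:bddc} holds simultaneously for all admissible primal constraints and scalings.
\end{coro}

In particular, adaptive constraints and deluxe scalings \cite{PD} may be computed from the surrogates alone. Any condition number bound that they guarantee for the surrogate problem holds for the true problem, up to the factor $e^{2\eps}$. Constructing such constraints from stochastic approximations was proposed as future work in \cite{TZ}.

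\begin{theorem}\label{thm:rate}
Let the covariance be Mat\'ern, let $0<\eps<1/2$, and put $L_\eps=(\eps^{-1}\sqrt{\log(1/\eps)})^{1/s}$. In each of the following cases there is a set $\Lambda$ with $\E\,\delta(S,\widehat S)\le\eps$.
\begin{enumerate}
\item[(a)] For any $s>0$ and all sufficiently fine meshes, with $\#\Lambda\le C_HL_\eps^{n-1}$.
\item[(b)] For $s<n(n-1)/2$ and all meshes with $h\le1$, with $\#\Lambda\le C_HL_\eps^{n-1}$.
\item[(c)] For $s<n(n-1)/2$ and all sufficiently fine meshes, with $\#\Lambda\le Ce^{C\sqrt{\log H}}(HL_\eps)^{n-1}$.
\end{enumerate}
\end{theorem}

\begin{proof}
Suppose that \eqref{eq:hyp} holds with $e_j=R_j^{-\beta}$, where $2s/(n-1)<\beta\le n+2s$ and $Y$ does not depend on $\Lambda$. Choose $\gamma<n-1$ with $\beta\gamma>2s$, and put $R_j=2^{\gamma(J-j)}$. The sums in \eqref{eq:count} and in $\Delta$ are then geometric, and
\[
\#\Lambda\le C(H2^J)^{n-1},\qquad \Delta\le C2^{-Js}.
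\]
Lemma \ref{lem:main} with $q=1$ gives $\E\delta\le A\sqrt{J+1}\,2^{-Js}$, where $A=C((1+\log H)\E Y)^{1/2}\ge1$. This is at most $\eps$ for some $J$ with $2^J\le CA^{2/s}L_\eps$. It remains to find $\beta$ and $Y$.

For (a), apply Lemma \ref{lem:mom} with $t>s-1$, so that $\beta=n+2t>2s$.

For (b) and (c), fix $\beta\in(2s/(n-1),n)$. By \eqref{eq:V}, it suffices to prove
\begin{equation}\label{eq:morrey}
\cE(u;B_r(x))\le Y(r/d(x))^\beta\,\cE(u)
\end{equation}
for $r\le d(x)$, the other case being trivial. Lemma \ref{lem:small} with $R=\min(d(x),r_0)\ge d(x)r_0/H$ gives \eqref{eq:morrey} with $Y=C(H/r_0)^\beta$; for $r>R$ that bound is again trivial. Lemma \ref{lem:field} shows that $\E Y\le C_H$, which proves (b).

For (c), let $h=0$. We use \cite[Theorem 1.9 and Proposition 1.10]{CGQ}, which apply to integrable covariances that are H\"older continuous at the origin. They provide a stationary field $r_\star$ with $\E\exp(c\log^2(1+r_\star))\le2$ such that every solution in $B_R(z)$ satisfies
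\[
\cE(u;B_r(z))\le C(r/R)^n\cE(u;B_R(z))\qquad\text{for } r_\star(z)\le r\le R.
\]
Let $\bar r$ be the largest of $1$ and the values $r_\star(z)$, $z\in\ZZ^n\cap D$. A union bound gives $\E\bar r^{2n}\le Ce^{C\sqrt{\log H}}$. Passing to the nearest lattice point, we obtain
\[
\cE(u;B_r(x))\le C((r+\bar r)/d(x))^n\,\cE(u).
\]
For $r\ge r_0$ this implies \eqref{eq:morrey} with $Y=C(\bar r/r_0)^n$. For $r<r_0$, first apply Lemma \ref{lem:small} up to the radius $\min(d(x),r_0)$. Finally, $\E Y\le Ce^{C\sqrt{\log H}}$ by Lemma \ref{lem:field}.
\end{proof}

\section{Lower bounds for Gaussian and local KL variables}

We first show that the diagonal of $S$ records the boundary values of $a$. This is a discrete form of boundary determination \cite{KV}. For a boundary node $x$ put $X_x=\log(S(a)_{xx}/S(0)_{xx})$. Testing with coordinate vectors shows that every surrogate $S'$ satisfies
\begin{equation}\label{eq:diag}
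\log\cond(S,S')\ge\osc_x(X_x-X'_x),\qquad X'_x=\log(S'_{xx}/S(0)_{xx}),
\end{equation}
where $\osc$ denotes the maximum minus the minimum.

\begin{lemma}\label{lem:diag}
For every boundary node $x$ of $D$,
\begin{align}
|X_x-a(x)|&\le C+\osc_{B_h(x)\cap D}a,\label{eq:d1}\\
|X_x-a(x)|&\le Ce^{2\|a\|_\infty}h^c+\osc_{B_{\sqrt h}(x)\cap D}a.\label{eq:d2}
\end{align}
\end{lemma}

\begin{proof}
The nodal basis function at $x$ shows that $S(a)_{xx}\le Ch^{n-2}\max\kappa$, with the maximum taken over the elements containing $x$. One of these elements contains another boundary node. On it, every extension of the coordinate vector has gradient at least $1/h$. Hence $S(a)_{xx}\ge ch^{n-2}\min\kappa$, and \eqref{eq:d1} follows.

Let $u_0$ and $u_a$ be the harmonic extensions of the coordinate vector for the coefficients $1$ and $e^a$. Let $\mu$ be the probability measure on $D$ with density proportional to $|\nabla u_0|^2$. Then
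\[
-\log\int e^{-a}d\mu\le X_x\le\log\int e^ad\mu .
\]
The upper bound follows from the minimality of $u_a$. The lower bound follows from $\int|\nabla u_0|^2=\int\nabla u_0\cdot\nabla u_a$ and the Cauchy--Schwarz inequality. Consequently
\[
|X_x-a(x)|\le\osc_{B_r(x)\cap D}a+e^{2\|a\|_\infty}\mu(D\setminus B_r(x)).
\]
For $r\ge h$, the extension of $u_0$ by zero belongs to $H^1(B_{4r}\setminus\overline B_r)$ and vanishes on at least half of this annulus. Apply Poincar\'e's inequality and Lemma \ref{lem:cacc}, with $\bar u=0$, $\zeta=0$ on $B_{2r}$, and $\zeta=1$ outside $B_{3r}$. We get
\[
\mu(D\setminus B_{4r})\le C\mu(B_{4r}\setminus B_r),\qquad\text{so}\qquad
\mu(D\setminus B_{4r})\le\tfrac{C}{1+C}\,\mu(D\setminus B_r).
\]
Iteration gives $\mu(D\setminus B_r)\le C(h/r)^c$. Take $r=\sqrt h$.
\end{proof}

\begin{lemma}\label{lem:gauss}
Suppose that, given some Gaussian variables, the conditional covariance matrix of $a(x_1),\dots,a(x_K)$ has at least $3K/4$ eigenvalues not less than $v>0$. Let $X'\in\RR^K$ be a measurable function of these variables, of at most $K/4$ further Gaussian variables, and of independent offline data. Then
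\[
\PP\Big(\osc_k\big(a(x_k)-X'_k\big)\le c\sqrt{v\log K}\Big)\le CK^{-c}.
\]
\end{lemma}

\begin{proof}
We may assume that $K$ is large. The further conditioning subtracts a matrix of rank at most $K/4$ from the covariance. The remaining covariance thus dominates $v\Pi$, where $\Pi$ is an orthogonal projection of rank at least $K/2$. Given all the data, $(a(x_k)-X_k')_k$ has the law of $\sqrt v\,\Pi g$ plus an independent vector, where $g$ is standard normal.

By Anderson's inequality \cite{Bog}, translating a symmetric convex set cannot increase its centered Gaussian measure. Since $\osc$ is a seminorm, it suffices to bound $\PP(\osc\Pi g\le c\sqrt{\log K})$.

At least $K/3$ diagonal entries of $\Pi$ are at least $1/4$. Each row has at most $64$ entries larger than $1/8$ in absolute value. A greedy choice therefore gives at least $K/192$ components of $\Pi g$ whose pairwise differences have variance at least $1/4$. Sudakov's inequality \cite{LT} yields $\E\osc\Pi g\ge c\sqrt{\log K}$. The function $g\mapsto\osc\Pi g$ is $2$-Lipschitz, and Gaussian concentration completes the proof.
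\end{proof}

\begin{lemma}\label{lem:KL}
For every $\eta>0$ there is $c_\eta>0$ with the following property. Let $M_{KL}\le c_\eta H^n$, and condition on the first $M_{KL}$ local KL variables of any collection of subdomains. Then the conditional expectation of $a(x)$ has variance at most $\eta$, for every $x\in\RR^n$.
\end{lemma}

\begin{proof}
We may assume $M_{KL}\ge1$. Write $\cC$ also for convolution with $\cC$, and let $\cC_i$ be its compression to $L^2(\Omega^{(i)})$. Put $c_0=\widehat\cC(0)$ and fix an integer $k\ge4$.

Since $\widehat\cC(\omega)\ge c_0-C|\omega|^2$, we have $\langle f,\cC f\rangle\ge(c_0-CR^{-2})\|f\|^2$ on the span of disjointly supported translates of a smooth bump dilated to width $R$. Choose $R$ large in terms of $k$. The min-max principle then shows that
\[
\lambda_{M_{KL}}\ge(1-1/k)c_0\qquad\text{if } M_{KL}\le(H/2R)^n.
\]

Let $\mathcal F$ be the span of the retained eigenfunctions, extended by zero. The variance in question is the maximum of $(\cC f)(x)^2/\langle f,\cC f\rangle$ over $f\in\mathcal F$. Write $f=\sum f_i$ according to the subdomains. The supports are disjoint, so $(f(y)-f(z))^2\le2\sum_i(f_i(y)-f_i(z))^2$. Since $\cC\ge0$,
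\begin{align*}
c_0\|f\|^2-\langle f,\cC f\rangle&=\frac12\iint\cC(y-z)(f(y)-f(z))^2\,dy\,dz\\
&\le2\sum_i\big(c_0\|f_i\|^2-\langle f_i,\cC f_i\rangle\big)\le\frac{2c_0}k\|f\|^2 .
\end{align*}
Thus $\langle f,\cC f\rangle\ge c_0\|f\|^2/2$. With $\phi=\cC(x-\cdot)$, the spectral theorem and the positivity of the kernel give
\[
\frac{(\cC f)(x)^2}{\|f\|^2}\le\lambda_{M_{KL}}^{-k}\sum_i\langle\phi,\cC_i^k\phi\rangle
\le4c_0^{-k}\langle\phi,\cC^k\phi\rangle=\frac{4c_0^{-k}}{(2\pi)^n}\int\widehat\cC^{\,k+2}.
\]
The variance is therefore at most $8(2\pi)^{-n}\int\widehat\cC\,(\widehat\cC/c_0)^{k+1}$. This tends to zero as $k\to\infty$, by dominated convergence.
\end{proof}

\begin{theorem}\label{thm:lowH}
Let the covariance be Gaussian or Mat\'ern. There are constants $h_0,H_0>0$ such that the following holds for $h\le h_0$, $H\ge H_0$, and $M_{KL}\le cH^n$.
\begin{enumerate}
\item[(a)] Every surrogate $S'$ of type $(M_{KL},m)$ with $m\le cH^{n-1}$ satisfies
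\[
\PP\big(\cond(S,S')\ge e^{c\sqrt{\log H}}\big)\ge1-CH^{-c}.
\]
\item[(b)] Let $N\ge2$. Let $M'$ be a symmetric positive definite preconditioner that depends on the sample only through the first $M_{KL}$ local KL variables of all subdomains and at most $cNH^{n-1}$ further Gaussian variables. Then
\[
\PP\big(\cond(M'^{-1}S_\Gamma)\ge e^{c\sqrt{\log(NH)}}\big)\ge1-C(NH)^{-c}.
\]
\end{enumerate}
\end{theorem}

\begin{proof}
We prove (b). For (a), use nodes of $\partial D$ and put $N=1$.

There are at least $N/2$ interior faces. For $H_0$ large, we can choose $K\ge cNH^{n-1}$ interface nodes whose mutual distances exceed any prescribed constant. By the decay of $\cC$ and Gershgorin's theorem, we can arrange that the covariance matrix of $a$ at these nodes is at least $\frac12\sigma^2I$.

Apply Lemma \ref{lem:KL} with $\eta=\sigma^2/16$. Conditioning on the KL variables subtracts a positive semidefinite matrix of trace at most $K\sigma^2/16$. At most $K/4$ of its eigenvalues exceed $\sigma^2/4$. Lemma \ref{lem:gauss} therefore applies with $v=\sigma^2/4$.

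Let $t=\min(s,1)/2$. By Lemma \ref{lem:field} with $q=2\log(NH)$ and a union bound, $\|a\|_{C^t}\le C\sqrt{\log(NH)}$ on all subdomains, except with probability $(NH)^{-1}$. The diagonal entries of $S_\Gamma$ are sums of local ones, so \eqref{eq:diag} and \eqref{eq:d1} carry over to $S_\Gamma$. With the stated probability we obtain
\[
\log\cond(M'^{-1}S_\Gamma)\ge(c-Ch^t)\sqrt{\log(NH)}-C.
\]
Choose $h_0$ small and $H_0$ large.
\end{proof}

By \eqref{eq:triv} and Lemma \ref{lem:field}, the sample-independent preconditioner $S_\Gamma(0)$ has condition number at most $e^{C\sqrt{\log(NH)}}$ with high probability. Below the thresholds of Theorem \ref{thm:lowH}, information about the sample can therefore improve only the constant in the exponent.

\begin{theorem}\label{thm:loweps}
Let the covariance be Mat\'ern with any $s>0$, and let $H\ge1$ and $0<\eps<1/2$. On all sufficiently fine meshes, every surrogate $S'$ of type $(M_{KL},m)$ with
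\[
M_{KL}\le c_HL_\eps^{\,n},\qquad m\le c(HL_\eps)^{n-1}
\]
satisfies $\PP(\cond(S,S')\le e^\eps)\le C\eps^c$.
\end{theorem}

\begin{proof}
Let $h\le\tau\le1/4$. On one face of $D$ choose $K\ge c(H/\tau)^{n-1}$ nodes $x_k$ with mutual distances at least $\tau$. Let $\Sigma$ be the conditional covariance matrix of the $a(x_k)$, given the KL variables. We claim that
\begin{equation}\label{eq:Sigma}
\Sigma\ge c\tau^{2s}I\qquad\text{if } M_{KL}\le c_H\tau^{-n}.
\end{equation}

Put $r=s+n/2$. The reproducing kernel norm of the covariance on $D$ is given by $\|f\|_*^2=\sum_i\lambda_i^{-1}\langle f,a_i\rangle^2$. By the formula for $\widehat\cC$, it is equivalent to the smallest Sobolev $H^r(\RR^n)$ norm of an extension of $f$, with constants independent of $D$.

Fix $\phi\in C_c^\infty(B_{1/2})$ with $\phi(0)=1$. For a unit vector $y\in\RR^K$ put $f_0=\sum_ky_k\phi((\cdot-x_k)/\tau)$. The supports are disjoint, so $f_0(x_k)=y_k$. Interpolation between integer orders gives
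\[
\|f_0\|\le C\tau^{n/2},\qquad \|f_0\|_*\le C\tau^{-s}.
\]

Let $f$ be the projection of $f_0|_D$ onto the first $M_{KL}$ eigenfunctions. If $M_{KL}=0$, then $f=0$. Otherwise put $\varrho=M_{KL}^{-1/n}\in[\tau,1]$. The min-max principle, applied to $M_{KL}$ disjoint bumps of width $c\varrho$ in $D$, gives $\lambda_{M_{KL}}\ge c\varrho^{2r}$. Hence $\|f\|+\varrho^r\|f\|_*\le C\tau^{n/2}$.

Extend $f$ by an operator bounded in both $L^2$ and $H^r$. Since $r>n/2$, the scaled Sobolev embedding on a grid of cubes $Q$ of side $\varrho$ gives
\[
\sum_Q\sup_Qf^2\le C_H\varrho^{-n}\big(\|f\|^2+\varrho^{2r}\|f\|_*^2\big)\le C_H(\tau/\varrho)^n .
\]
The nodes lie in a hyperplane, so each $Q$ contains at most $C(\varrho/\tau)^{n-1}$ of them. Thus $\sum_kf(x_k)^2\le C_H\tau/\varrho\le1/4$ if $c_H$ is small.

The function $f_1=f_0-f$ involves only the eigenfunctions with $i>M_{KL}$. It satisfies $\sum_ky_kf_1(x_k)\ge1/2$ and $\|f_1\|_*\le\|f_0\|_*$. By Mercer's theorem and the Cauchy--Schwarz inequality,
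\[
y^T\Sigma y=\sum_{i>M_{KL}}\lambda_i\Big(\sum_ky_ka_i(x_k)\Big)^2
\ge\frac{\big(\sum_ky_kf_1(x_k)\big)^2}{\|f_1\|_*^2}\ge c\tau^{2s}.
\]
This proves \eqref{eq:Sigma}.

Now take $\tau=C_1/L_\eps$ with a large constant $C_1$. We may assume that $\eps$ is small in terms of $C_1$, since otherwise the theorem is trivial. Then $\tau\le1/4$ and $\log K\ge c\log(1/\eps)$, with $c$ independent of $C_1$. Lemma \ref{lem:gauss} gives
\[
\osc_k\big(a(x_k)-X'_{x_k}\big)>cC_1^s\eps\ge2\eps,
\]
except with probability $C\eps^c$. By \eqref{eq:d2}, on sufficiently fine meshes $\max_x|X_x-a(x)|\le\eps/2$, except with probability $\eps$. The theorem now follows from \eqref{eq:diag}.
\end{proof}

Taking $M_{KL}=0$ in Theorems \ref{thm:lowH} and \ref{thm:loweps} gives the lower bounds for arbitrary Gaussian variables. Taking $m=0$ gives those for the KL expansion. Together with Theorems \ref{thm:area} and \ref{thm:rate} and Markov's inequality, this proves the table in the introduction.

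\begin{remark}
These results count random variables, not arithmetic operations. The exponent of the logarithm in Theorem \ref{thm:area} depends on the covariance through $\alpha$, and we have not determined its optimal value. The lower bounds are asymptotic. They are consistent with the experiments of \cite{TZ}, where a few KL terms suffice for a Gaussian covariance on subdomains smaller than the correlation length.
\end{remark}

\end{document}
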